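# Recurrence Without Learning: Limits of Mutation-Bias Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauer, West, Alonso and Broom state that mutation-bias learning returns infinitely often to any given neighbourhood of a unique interior Nash equilibrium, provided the equilibrium is an attracting mutation limit. We determine how far this guarantee can be strengthened. Recurrence holds for every open set in every finite game with positive payoffs, with long-run frequency at least $e^{-O(1/\theta)}$ at learning rate $\theta$. The hypothesis on the equilibrium does not improve this order. We construct an open set of two-player games satisfying it in which, for small mutation and from every initial state, the learners spend a fraction $e^{-\Theta(1/\theta)}$ of their time at approximate equilibria. The proof rests on a selection result for arbitrary finite games. Exponential hitting times occur under the same hypothesis already in Rock-Paper-Scissors, after an arbitrarily small change to one payoff.

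## 1 Introduction

The multi-population replicator dynamics (RD) preserves a volume, so none of its interior equilibria is asymptotically stable. Mutation removes this obstruction. A Nash equilibrium that is approximated by asymptotically stable equilibria of the replicator-mutator dynamics (RMD), whatever the direction of mutation, is called an *attracting mutation limit* [3].

Bauer, West, Alonso and Broom [4] use this notion to analyse a reinforcement learning rule, mutation-bias learning with direct policy updates (MBL-DPU). They show that the rule follows RMD over bounded times. Their long-run guarantee [4, prop. 3.2] concerns a unique interior Nash equilibrium that is an attracting mutation limit: for suitable parameters, a given neighbourhood is visited infinitely often almost surely. They leave open how the rule behaves in non-zero-sum games without strict equilibria.

For this guarantee to amount to learning, one would want the neighbourhood to be reached in reasonable time, or to be occupied most of the time. We show that neither strengthening holds.

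#### Contribution

We first prove that recurrence requires no assumption on the equilibria. Every open set is reached in expected time $e^{O(1/\theta)}$ and occupied with frequency at least $e^{-O(1/\theta)}$.

Our main result is that both orders are optimal under the hypothesis of [4], on an open set of $7\times7$ games. In these games, even learners who start at the Nash equilibrium spend almost all of their time near a cycle. The bounds are uniform in the small mutation strength. Decreasing both parameters along the usual schedules does not give convergence either.

A second example has only three strategies. Suppose one player in Rock-Paper-Scissors (RPS) pays a small fine when both choose rock. The equilibrium remains an attracting mutation limit, but for every sufficiently small mutation strength RMD has a second attractor far from it.

Section 2 fixes notation, section 3 states the results, and section 4 describes the games. The proofs are in the appendices.

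#### Related work

Abe, Sakamoto and Iwasaki [1, thm. 5.2] prove that RMD converges globally in every two-player zero-sum game, for every mutation strength. Our RPS example shows that this can be destroyed by an arbitrarily small change of payoffs, even one that preserves local stability. Limit cycles of single-population RPS with mutation are known [10, 12], but they emerge as the interior equilibrium loses stability.

Cycling away from a unique equilibrium goes back to Shapley [11]; see also [9]. Viossat [13, 14] gives games in which RD eliminates all strategies of the unique equilibrium, which therefore lies on the boundary. Our equilibria must be interior and must be stabilised by every sufficiently weak mutation. The $4\times4$ core of our larger game follows the idea, used in [7, 13], of adding a strategy that beats the centre of a cycle but cannot invade the cycle itself. The new step converts a strict equilibrium into an interior attracting mutation limit.

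Biggar and Shames [5] show that pseudo-orbits of RD lead from every state to a sink component of the response graph. We borrow their induction over faces. Cauvin, Legacci and Mertikopoulos [6] show that noise drives regularised learning towards pure strategies. With mutation, however, the interior equilibrium is an attractor in its own right, and deciding between attractors requires comparing escape costs in the sense of Freidlin and Wentzell [8]. We make this comparison using volume preservation and the Brunn–Minkowski inequality. The logarithmic rescaling used for RPS is standard for heteroclinic cycles [2, 9]; here mutation adds a barrier to the rescaled dynamics.

## 2 Preliminaries

**Finite games.** Player $i$ has a finite strategy set $A_i$ and a payoff function $r_i$ on $A=\prod_iA_i$. We assume $0<r_{\min}\le r_i\le r_{\max}$. This can be arranged by adding a constant, which changes neither the equilibria nor RMD. Our examples are displayed without that constant.

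Let $\mathcal D$ be the set of mixed profiles, with its relative topology, and $\mathcal D^\circ$ the set of fully mixed ones. Write $f_{ih}(x)$ for player $i$'s expected payoff from strategy $h$. The *Nash gap* is
$$g(x)=\max_{i,h}\big(f_{ih}(x)-x_i\cdot f_i(x)\big).$$
An *improvement path* is a sequence of pure profiles in which each step changes one player's strategy and strictly increases that player's payoff.

**Mutation-bias learning.** Fix $c\in\mathcal D^\circ$, a mutation strength $M\in(0,1]$, and a learning rate $\theta>0$ with $\theta(r_{\max}+1)\le1/2$. In state $x$, the profile $a$ is played with probability $p_x(a)=\prod_ix_{ia_i}$. MBL-DPU is the Markov chain
$$X(n+1)=X(n)+\theta H(a(n),X(n))+\theta M(c-X(n)),\qquad H_i(a,x)=r_i(a)(e_{a_i}-x_i).$$

**Replicator-mutator dynamics.** The mean $b(x)=\sum_ap_x(a)H(a,x)$ is the replicator field, $b_{ih}=x_{ih}(f_{ih}-x_i\cdot f_i)$. We write $\Phi^M_t$ for the flow of
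$$\dot x=b(x)+M(c-x),\tag{RMD}$$
and $\Phi_t=\Phi^0_t$ for the flow of RD. For $M>0$, every equilibrium of RMD is interior and has $g\le M$.

**Attracting mutation limits.** We say that a game has *property (A)* if:

- it has a unique Nash equilibrium $x^*$, and $x^*\in\mathcal D^\circ$;
- for every $c\in\mathcal D^\circ$ and all sufficiently small $M>0$, RMD has exactly one equilibrium, which is linearly stable and tends to $x^*$ as $M\to0$.

Then $x^*$ is an attracting mutation limit, so the hypothesis of [4, prop. 3.2] holds.

**Hitting times and frequencies.** Let $\tau_U=\inf\{n\ge0:X(n)\in U\}$. Let $\underline\pi(U)$ and $\overline\pi(U)$ be the lower and upper limits of $\frac1m\sum_{n<m}\mathbf 1\{X(n)\in U\}$. We call $(\theta,M)$ *$\delta$-small* if
$$\theta\le\delta\qquad\text{and}\qquad e^{-1/\sqrt\theta}\le M\le\delta .$$
As $\theta\to0$, this covers every fixed $M\le\delta$ and every positive power of $\theta$.

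## 3 Limits of mutation-bias learning

We begin with what is true in all games (proved in appendix A.2).

**Proposition 3.1.** *For every finite game, $c\in\mathcal D^\circ$ and non-empty open $U\subset\mathcal D$, there are $\delta,C>0$ such that the following holds from every initial state. If $\theta,M\le\delta$, then MBL-DPU visits $U$ infinitely often almost surely. If $(\theta,M)$ is $\delta$-small, then*
$$\mathbb E\,\tau_U\le e^{C/\theta}\qquad\text{and}\qquad\underline\pi(U)\ge e^{-C/\theta}\quad\text{a.s.}$$

Recurrence therefore does not distinguish equilibria from other states. The next result identifies where the process spends its time (proved in appendix A.3).

**Proposition 3.2.** *In a finite game, let $K\subset\mathcal D$ be compact with $\Phi_t(K)\subset\operatorname{int}K$ for all $t>0$. Suppose that from every pure profile some improvement path leads to a pure profile in $K$. For every $c\in\mathcal D^\circ$ and open $V\supset K$, there are $\delta,\kappa>0$ such that, for all $\delta$-small $(\theta,M)$ and every initial state,*
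$$\overline\pi(\mathcal D\setminus V)\le e^{-\kappa/\theta}\quad\text{a.s.}$$
*If $X(0)\in K$, then also $\Pr(\tau_{\mathcal D\setminus V}\le e^{\kappa/\theta})\le e^{-\kappa/\theta}$.*

The proposition allows RMD to have stable equilibria outside $V$. This leads to our main result (proved in appendix B.2).

**Theorem 3.3.** *There is a non-empty open set of two-player $7\times7$ games with property (A) for which the following holds. Let $U=\{g<1/25\}$. For each such game and each $c\in\mathcal D^\circ$, there are $\delta,\kappa,C>0$ and a set $K$ with non-empty interior such that:*

1. *For all $\delta$-small $(\theta,M)$ and every initial state,*
$$e^{-C/\theta}\le\underline\pi(U)\le\overline\pi(U)\le e^{-\kappa/\theta}\quad\text{a.s.}$$
2. *For all $\delta$-small $(\theta,M)$ and $X(0)\in K$, we have $\Pr(\tau_U\le e^{\kappa/\theta})\le e^{-\kappa/\theta}$.*
3. *Let the parameters follow deterministic schedules with $0<M_n\to0$, $\theta_n$ non-increasing, $\sum_n\theta_n=\infty$ and $\theta_n\log n\to0$. From every initial state, with positive probability $U$ is visited only finitely often.*

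Exponential hitting times already occur next to the standard RPS game (proved in appendix B.3).

**Theorem 3.4.** *Take RPS with payoffs $1,0,-1$ and lower player 1's payoff at (rock, rock) by any $\varphi\in(0,1)$. This game has property (A). Yet for every $c\in\mathcal D^\circ$ and every sufficiently small $M>0$, there are $\kappa>0$ and a set $K$ with non-empty interior such that:*

1. *Every solution of RMD starting in $K$ has $g>1/2$ at all times $t\ge0$.*
2. *For $X(0)\in K$ and all sufficiently small $\theta$, we have $\Pr(\tau_{\{g\le1/2\}}\le e^{\kappa/\theta})\le e^{-\kappa/\theta}$.*

*Remark.* The proof of [4, prop. 3.2] passes through [4, prop. A.4], which assumes *global* asymptotic stability. Theorem 3.4 shows that this does not follow from the stated hypothesis. For positive payoffs the statement nevertheless remains true, by proposition 3.1.

## 4 Example games

For two players we write states as $(x,y)$, with $f_1=R_1y$ and $f_2=R_2x$. Thus each player's own strategies index the rows of that player's matrix. Both examples involve the *hexagon* $\mathcal H$ of profiles in which the two players have disjoint supports contained in $\{1,2,3\}$. These three strategies are counted modulo 3.

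**The $7\times7$ games.** Put
$$B=\begin{pmatrix}-20&0&1&0\\1&-20&0&0\\0&1&-20&0\\-1&-1&-1&0\end{pmatrix},\qquad N=\begin{pmatrix}1&0&0\\0&2&0\\0&0&3\\-1&-2&-3\end{pmatrix},\qquad E=\operatorname{diag}(1,2,3).$$
For a sufficiently large constant $L$, let
$$R_1=\begin{pmatrix}B&L^2N\\-L^2N^T-\mathbf 1\mathbf 1^T&L^3E\end{pmatrix},\qquad R_2=\begin{pmatrix}B&L^2N\\-L^2N^T-\mathbf 1\mathbf 1^T&-L^3E\end{pmatrix},\tag{4.1}$$
where $\mathbf 1\mathbf 1^T$ is the $3\times4$ matrix of ones. The open set in theorem 3.3 is a neighbourhood of this game.

Strategies 1–3 form a Shapley game whose hexagon attracts under RD. Strategy 4 destroys the equilibrium of that subgame but does badly on the hexagon. Strategies 5–7 punish an opponent who gives strategy 4 more weight than one of the first three. In equilibrium they act as Lagrange multipliers and receive positive weights of order $L^{-2}$. Their large zero-sum payoffs dominate the linearisation at the equilibrium, yet they cannot invade the hexagon.

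**RPS with a fine.** Here
$$R=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad R_1=R-\varphi e_1e_1^T,\qquad R_2=R.\tag{4.2}$$
In this game mutation itself stabilises the cycle. It keeps every probability above a floor of order $M$. Once per circuit of the hexagon, the fine pushes player 1's probability of rock onto this floor, which erases part of any perturbation of the cycle.

## 5 Discussion

Proposition 3.1 and theorem 3.3 settle the worst case up to the constant in the exponent. Knowing that the unique equilibrium is an attracting mutation limit gives no better order for hitting times or long-run frequencies than is available for an arbitrary open set in an arbitrary game. In particular, the eigenvalue check used in [4] does not by itself certify learning. Global information, such as the Lyapunov function of [1], is needed.

The reason is that the cost of leaving the equilibrium vanishes with $M$, while the cost of leaving an attractor of RD does not.

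The examples have different limitations. The games (4.1) have a large payoff range, and we have not made $L$ explicit. The game (4.2) has payoffs in $[-1,1]$, but our exponent there depends on $M$, and we do not determine which attractor dominates in the long run. We do not treat the logistic variant of [4], or state-dependent mutation that stays large away from equilibrium.

## A Proofs

Constants $C$ may change from line to line. They never depend on $\theta$ or $M$.

### A.1 Estimates for small steps

The first estimate is standard in stochastic approximation.

**Lemma A.1.** *Let $G(t,z)$ be Lipschitz on $[0,T]\times\mathcal D$, and let $\psi:[0,T]\to\mathcal D$ solve $\dot\psi=G(t,\psi)$. Let $Y(n+1)=Y(n)+\theta_nZ_n$ be an adapted process in $\mathcal D$, with $|Z_n|\le C_0$ and deterministic steps $\theta_n\le\theta$. Put $t_n=\sum_{k<n}\theta_k$, and let $\sigma$ be the first $n$ with $t_n\le T$ and $|Y(n)-\psi(t_n)|>\varepsilon$. There are $\delta,\kappa>0$, depending only on $G,T,C_0,\varepsilon$, such that $\Pr(\sigma<\infty)\le e^{-\kappa/\theta}$ whenever $\theta\le\delta$, $|Y(0)-\psi(0)|\le\delta$, and*
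$$\big|\mathbb E[Z_n\mid\mathcal F_n]-G(t_n,Y(n))\big|\le\delta\qquad\text{for }n<\sigma,\ t_n\le T.$$

*Proof.* Consider the martingale $\sum_{k<n}\theta_k(Z_k-\mathbb E[Z_k\mid\mathcal F_k])$. For $t_n\le T$ we have $\sum_{k<n}\theta_k^2\le T\theta$. By the maximal Azuma inequality, its norm exceeds $\eta$ on this range with probability at most $Ce^{-\eta^2/(C\theta)}$. Otherwise Gronwall's inequality gives $|Y(n)-\psi(t_n)|\le C(\eta+\delta)$ up to and including step $\sigma$. Choose $\eta$, and then $\delta$, sufficiently small. ∎

**Lemma A.2.** *Let $K$ be compact, $V$ open, $\bar M\ge0$ and $T>0$. Suppose $\Phi^{\bar M}_T(K)\subset\operatorname{int}K$ and $\Phi^{\bar M}_t(K)\subset V$ for $0\le t\le T$. There are $\delta,\kappa>0$ such that, if $X(0)\in K$, $\delta\ge\theta_0\ge\theta_1\ge\cdots$, $\sum_n\theta_n=\infty$ and $|M_n-\bar M|\le\delta$, then*
$$\Pr(\tau_{\mathcal D\setminus V}\le m)\le\sum_{n<m}e^{-\kappa/\theta_n}\qquad\text{for all }m\in\mathbb N.$$

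*Proof.* Split time into blocks in which the step sizes sum to a number in $[T,T+\delta]$. Suppose a block begins in $K$ at step $n$. By compactness and lemma A.1, it stays in $V$ and ends in $K$ except with probability $e^{-\kappa/\theta_n}$. Sum over the blocks. ∎

The next lemma bounds the probability of prescribed play, including near the boundary. Put $d=\sum_i|A_i|$ and $c_{\min}=\min_{i,h}c_{ih}$.

**Lemma A.3.** *There is a finite function $\omega$, with $\omega(T)\to0$ as $T\to0$, such that the following holds. Conditionally on the first step, any prescribed sequence of at most $T/\theta$ profiles is played next with probability at least*
$$(\theta Mc_{\min})^d\,e^{-\omega(T)/\theta}.$$

*Proof.* The update rule gives
$$X_{ih}(n+1)\ge\big(1-\theta(r_{\max}+1)\big)X_{ih}(n)+\theta r_{\min}\mathbf 1\{a_i(n)=h\}+\theta Mc_{ih}.$$
Hence $X_{ih}\ge\theta Mc_{\min}$ after the first step. Once player $i$ has used $h$ on $j$ occasions in the sequence, we also have $X_{ih}\ge j\beta\theta$, where $\beta=r_{\min}e^{-2(r_{\max}+1)T}$.

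A strategy used $m+1$ times therefore contributes a factor of at least
$$\theta Mc_{\min}\,m!\,(\beta\theta)^m\ge\theta Mc_{\min}(m\beta\theta/e)^m.$$
Since $m\theta\le T$, we may take $\omega(T)=d\sup_{0<s\le T}s\log\frac{e}{\beta s}$. ∎

For every $\eta>0$, the prefactor $(\theta Mc_{\min})^d$ is at least $e^{-\eta/\theta}$ for all $\delta$-small parameters, once $\delta$ is small enough. This is our only use of the lower bound on $M$.

### A.2 Recurrence in every game

*Proof of proposition 3.1.* Fix $y\in U$. After the first step, prescribe that each player $i$ chooses a strategy $h$ maximising $y_{ih}-X_{ih}(n)$. A maximum is at least the average with weights $y_i$, so
$$(y_i-X_i)\cdot(e_h-X_i)\ge|y_i-X_i|^2.$$
Along the prescribed sequence,
$$|y-X(n+1)|^2\le(1-2\theta r_{\min})|y-X(n)|^2+C\theta(\theta+M).$$
For large $T$ and small $\delta$, the state lies in $U$ after $\lfloor T/\theta\rfloor$ such steps, wherever it started.

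By lemma A.3, each block of $\lfloor T/\theta\rfloor+1$ steps thus contains a visit to $U$ with conditional probability at least $(\theta Mc_{\min})^de^{-\omega(T)/\theta}$. This gives recurrence and the bound on $\mathbb E\tau_U$. The strong law for bounded martingale differences gives the frequency bound. ∎

### A.3 Long-run selection

Assume the hypotheses of proposition 3.2 and put $O=\operatorname{int}K$. We show that $O$ can be reached at arbitrarily small exponential cost.

Say that a set $U$ is *reached from $x$ at cost $\gamma\ge0$* if, for every $\gamma'>\gamma$, there are $T,\delta>0$ and a neighbourhood of $x$ in $\mathcal D$ such that
$$\Pr{}_z(\tau_U\le T/\theta)\ge e^{-\gamma'/\theta}$$
for all $z$ in that neighbourhood and all $\delta$-small $(\theta,M)$. Let $W(x)$ be the infimum of the costs at which $O$ is reached from $x$. It is finite by appendix A.2. By definition it is upper semicontinuous and vanishes on $O$.

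The strong Markov property gives
$$W(x)\le W(y)+\gamma\quad\text{if every neighbourhood of }y\text{ is reached from }x\text{ at cost }\gamma.\tag{A.1}$$
In particular, lemma A.1 implies $W(x)\le W(\Phi_t(x))$ for $t\ge0$.

**Lemma A.4.** *$W$ vanishes at every pure profile.*

*Proof.* Pure profiles in $K$ are rest points of RD, so they lie in $O$. It therefore suffices to show $W(v)=0$ whenever $v\to v'$ is an improvement and $W(v')=0$.

On the open edge between $v$ and $v'$, RD converges to $v'$. Upper semicontinuity and $W\le W\circ\Phi_t$ give $W=0$ on this edge.

Let $y_s$ be the solution at time $s>0$ of $\dot z=H(v',z)$, $z(0)=v$. It lies on the open edge. Start near $v$, take one arbitrary step, and prescribe $v'$ for $\lfloor s/\theta\rfloor$ steps. The endpoint tends to $y_s$ as the initial state tends to $v$ and $\theta,M\to0$. Lemma A.3 and (A.1) give $W(v)\le\omega(s)$. Now let $s\to0$. ∎

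**Lemma A.5.** *Let $Q$ be a compact subset of the relative interior of a face $F$ of $\mathcal D$. There are $C,\varepsilon_0>0$ such that, for $x\in Q$ and $y\in F$ with $|y-\Phi_1(x)|\le\varepsilon_0$,*
$$W(x)\le W(y)+C|y-\Phi_1(x)|^2.$$

*Proof.* Let $A_F$ be the set of pure profiles in $F$. For $z$ in the relative interior of $F$, consider the linear map
$$s\mapsto\sum_{a\in A_F}s_aH(a,z),\qquad\text{defined on }\Big\{s:\sum_as_a=0\Big\}.$$
We claim that it maps onto the tangent space of $F$. Otherwise there is a functional $u$, non-zero on that space, for which
$$u\cdot H(a,z)=\sum_ir_i(a)(u_{ia_i}-u_i\cdot z_i)$$
is constant on $A_F$. But this expression is positive when every $a_i$ maximises $u_i$ within the face, and negative when every $a_i$ minimises it. This proves the claim. The pseudoinverse of the map is then a right inverse depending smoothly on $z$.

Put $w=y-\Phi_1(x)$ and $\psi(t)=\Phi_t(x)+tw$ for $0\le t\le1$. For small $\varepsilon_0$, all these paths lie in one compact subset of the relative interior of $F$. The vector $\dot\psi-b(\psi)$ is tangent to $F$ and has norm at most $C|w|$. Hence there are smooth $s_a(t)$ with sum zero such that
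$$\dot\psi=b(\psi)+\sum_{a\in A_F}s_a(t)H(a,\psi),\qquad|s_a(t)|\le C|w|.$$

In a tube of fixed small radius around $\psi$ in $\mathcal D$, we have $p_z(a)\ge p_0>0$ for all $a\in A_F$, with $p_0$ independent of $x$ and $y$. Reduce $\varepsilon_0$ so that $|s_a|\le p_0$. Define a new law $\widetilde{\Pr}$ for the first $\lfloor1/\theta\rfloor$ steps by adding $s_a(n\theta)$ to the probability of each $a\in A_F$, until the process leaves the tube.

Each step contributes at most $\sum_as_a^2/p_0$ to the relative entropy, so $\mathrm{KL}(\widetilde{\Pr}\,\|\Pr)\le C|w|^2/\theta$. Let $\mathcal E$ be the event of ending in a given neighbourhood of $y$. By lemma A.1, $\widetilde{\Pr}(\mathcal E)\ge1/2$ when the initial state is close enough to $x$ and $\theta,M$ are small enough. The inequality
$$\mathrm{KL}(\widetilde{\Pr}\,\|\Pr)\ge\widetilde{\Pr}(\mathcal E)\log\frac1{\Pr(\mathcal E)}-\log2$$
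now gives $\Pr(\mathcal E)\ge\frac14e^{-2C|w|^2/\theta}$. Apply (A.1). ∎

**Lemma A.6.** *$W$ vanishes on $\mathcal D$.*

*Proof.* We use induction on the dimension of faces, starting from lemma A.4. Let $F$ have dimension $k\ge1$, with $W=0$ on its relative boundary. For $\gamma>0$, the set $Q_\gamma=\{x\in F:W(x)\ge\gamma\}$ is then a compact subset of the relative interior. Suppose that $Q_{2\alpha}\ne\emptyset$ for some $\alpha>0$.

Identify the relative interior with $\mathbb R^k$ through the coordinates $\log(x_{ih}/x_{ih_i})$, where $h_i$ is a reference strategy of player $i$ in $F$. The velocities $f_{ih}-f_{ih_i}$ depend only on the other players. Hence $\Phi_1$ preserves Lebesgue measure in these coordinates.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^k$. The inverse coordinate map is Lipschitz, so lemma A.5 applied to $Q_\alpha$ gives
$$\Phi_1(Q_\gamma)+\varepsilon\mathbb B\subset Q_{\gamma-C\varepsilon^2}$$
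for all $\gamma\ge\alpha$ and all small $\varepsilon$. If $Q_\gamma\neq\emptyset$, the Brunn–Minkowski inequality yields
$$\operatorname{vol}(Q_{\gamma-C\varepsilon^2})^{1/k}\ge\operatorname{vol}(Q_\gamma)^{1/k}+\varepsilon\operatorname{vol}(\mathbb B)^{1/k}.$$
Iterating from $\gamma=2\alpha$, we obtain
$$\operatorname{vol}(Q_\alpha)^{1/k}\ge\Big\lfloor\frac{\alpha}{C\varepsilon^2}\Big\rfloor\,\varepsilon\operatorname{vol}(\mathbb B)^{1/k}.$$
The right side tends to infinity as $\varepsilon\to0$, contradicting the compactness of $Q_\alpha$. ∎

*Proof of proposition 3.2.* Apply lemma A.2 with $\bar M=0$. It gives $\kappa_0>0$ such that, for small $\theta$ and $M$, a process started in $K$ leaves $V$ within $m$ steps with probability at most $me^{-\kappa_0/\theta}$. This proves the hitting-time claim for any $\kappa\le\kappa_0/2$.

By lemma A.6 and compactness, there are $T,\delta$ such that $\Pr_z(\tau_O\le T/\theta)\ge e^{-\kappa_0/(5\theta)}$ for all $z$ and all $\delta$-small parameters. After reducing $\delta$, it follows that $\sup_z\mathbb E_z\tau_O\le e^{\kappa_0/(4\theta)}$.

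Divide time into blocks of length $m=\lceil e^{\kappa_0/(2\theta)}\rceil$. Conditionally on the past, the expected fraction of a block spent outside $V$ is at most
$$\frac{e^{\kappa_0/(4\theta)}}m+me^{-\kappa_0/\theta}\le e^{-\kappa_0/(5\theta)}$$
for small $\theta$. The strong law for bounded martingale differences completes the proof, with $\kappa=\kappa_0/5$. ∎

## B Verification of the examples

### B.1 A criterion for property (A)

Write $G_x=\operatorname{diag}(x)-xx^T$ and $\langle\eta,\xi\rangle_x=\sum_h\eta_h\xi_h/x_h$. At an interior equilibrium $(x,y)$ of a square game, define the following operators on $\mathbf 1^\perp$:
$$J_1=G_xR_1G_yR_2,\qquad J_2=G_yR_2G_xR_1.$$
We use $\langle\cdot,\cdot\rangle_x$ for $J_1$ and $\langle\cdot,\cdot\rangle_y$ for $J_2$. The spectral projection at a simple real eigenvalue has the form $\xi\langle\eta,\cdot\rangle$, with $\xi,\eta\in\mathbf 1^\perp$ and $\langle\eta,\xi\rangle=1$.

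**Lemma B.1.** *Suppose the Nash equilibrium is unique and interior, and all eigenvalues of $J_1$ and $J_2$ are simple and negative. If each of their spectral projections satisfies $\xi_h\eta_h\ge0$ for all $h$, then the game has property (A).*

*Proof.* The Jacobian of RD at the equilibrium is
$$\mathcal J(x,y)=\begin{pmatrix}0&G_xR_1\\G_yR_2&0\end{pmatrix}.$$
Its square is $\operatorname{diag}(J_1,J_2)$, so its eigenvalues are simple, non-zero and purely imaginary. Equilibria of RMD have $g\le M$, so they approach the Nash equilibrium as $M\to0$. By the implicit function theorem there is exactly one for small $M$, and it satisfies $(x^M,y^M)=(x,y)+O(M)$.

With entrywise division, player 1's equation is $\dot x=G_x(R_1y+Mc_1/x)$. At an equilibrium the bracket is a multiple of $\mathbf 1$, which $G_x$ annihilates for every $x$ in the simplex. The same holds for player 2. The Jacobian of RMD is therefore $\mathcal J-M\Delta$, evaluated at $(x^M,y^M)$, where
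$$\Delta=\operatorname{diag}\big(G_x\operatorname{diag}(c_1/x^2),\ G_y\operatorname{diag}(c_2/y^2)\big).$$

Simple negative eigenvalues of a real matrix remain so under small real perturbations. Hence $\mathcal J(x^M,y^M)$ still has purely imaginary spectrum. By first-order perturbation theory, each eigenvalue of the RMD Jacobian has real part
$$-M\operatorname{Re}\operatorname{tr}(\Pi\Delta)+O(M^2),$$
where $\Pi$ is the corresponding spectral projection of $\mathcal J$, and $\Pi,\Delta$ are evaluated at the Nash equilibrium.

If $\Pi$ belongs to the eigenvalue $\lambda$, then $\Pi=\frac12(I+\mathcal J/\lambda)\operatorname{diag}(\Pi_1,\Pi_2)$, where $\Pi_i$ is the projection of $J_i$ at $\lambda^2$. Its diagonal blocks are thus $\Pi_1/2$ and $\Pi_2/2$. Player 1 contributes
$$\frac12\sum_h\frac{c_{1h}\,\xi_h\eta_h}{x_h^2}$$
to the trace. The terms are non-negative, and they are not all zero because $\langle\eta,\xi\rangle_x=1$. Player 2's contribution is positive for the same reason. ∎

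We also use a simple observation about $3\times3$ games.

**(Z)** Suppose that, for both players, $j+1$ is never a best response to a strategy that omits $j$. Then every equilibrium is interior.

Indeed, $y_j=0$ would successively give $x_{j+1}=0$, $y_{j+2}=0$, $x_j=0$ and $y_{j+1}=0$, which is impossible. The case $x_j=0$ is symmetric.

### B.2 The $7\times7$ games

Let $S$ be the upper-left $3\times3$ block of $B$, so that $(Sy)_j=y_{j-1}-20y_j$. If $y_j=0$, then $(Sy)_j>(Sy)_{j+1}$. By (Z) and the indifference equations, the only equilibrium of the game with matrices $(S,S)$ is uniform.

**Step 1: the equilibrium is unique and interior.** Consider any equilibria of (4.1) along a sequence $L\to\infty$. Write $x=(u,\mu)$ and $y=(v,\nu)$, with $u,v\in\mathbb R^4$ and $\mu,\nu\in\mathbb R^3$.

The matrix $R_1+R_2^T$ does not depend on $L$, so the two equilibrium payoffs have bounded sum. By mixing uniformly over strategies 1–3, the players can obtain at least $L^2\|\nu\|_1/3-20$ and $L^2\|\mu\|_1/3-20$, respectively. Hence $\mu,\nu=O(L^{-2})$, and both payoffs are bounded. Pass to a subsequence on which
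$$(u,v,L^2\mu,L^2\nu)\to(\bar u,\bar v,\bar\mu,\bar\nu).$$

Strategy $4+j$ earns player 2 the payoff $-L^2(N^Tu)_j+O(L)$. Thus $(N^T\bar u)_j\ge0$, with equality if $\bar\nu_j>0$. Likewise for the other player. In particular, $\bar u\cdot N\bar\nu=0$, and both $\bar u$ and $\bar v$ lie in
$$\Sigma=\{w\ge0:\mathbf 1\cdot w=1,\ N^Tw\ge0\}=\operatorname{conv}(e_1,e_2,e_3,\bar e),\qquad\bar e=\tfrac14\mathbf 1.$$
The vector $\bar u$ maximises $w\cdot(B\bar v+N\bar\nu)$ over probability vectors $w\in\mathbb R^4$. For $w\in\Sigma$ this gives
$$\bar u\cdot B\bar v\ge w\cdot B\bar v+w\cdot N\bar\nu\ge w\cdot B\bar v.$$
The same holds with the players exchanged. So $(\bar u,\bar v)$ is an equilibrium of the game $(B,B)$ restricted to $\Sigma\times\Sigma$.

Write $\bar u=(\alpha,0)+\alpha_0\bar e$ and $\bar v=(\beta,0)+\beta_0\bar e$, with $\alpha,\beta\in\mathbb R^3_{\ge0}$ and $\alpha_0,\beta_0\ge0$. For $j\le3$,
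$$(B\bar v)_j=(S\beta)_j-\tfrac{19}4\beta_0,\qquad(B\bar v)_4=-\|\beta\|_1-\tfrac34\beta_0.$$
If $\beta$ has equal entries, possibly all zero, these formulas show that $\bar e$ is the unique best response in $\Sigma$, so $\alpha=0$. If both $\alpha$ and $\beta$ were non-zero, their normalisations would form an equilibrium of $(S,S)$. They would then have equal entries, a contradiction. Hence one of them vanishes, and then so does the other.

Thus $\bar u=\bar v=\bar e$. Indifference among strategies 1–4 requires $B\bar e+N\bar\nu$ to be constant, and likewise for $\bar\mu$. This gives
$$\bar\mu=\bar\nu=(1,\tfrac12,\tfrac13).\tag{B.1}$$
Consequently all equilibria are interior for large $L$. If there were two, the line through them would satisfy all indifference equations and would meet the boundary of $\mathcal D$ in another equilibrium. So the equilibrium is unique.

**Step 2: property (A).** Put $D_x=\operatorname{diag}(\sqrt x)$ and $P_x=I-\sqrt x\sqrt x^{\,T}$, so that $G_x=D_xP_xD_x$. Conjugation by $D_x$ makes $\langle\cdot,\cdot\rangle_x$ Euclidean and preserves the signs of coordinates. It turns $J_1$ into the restriction to $\sqrt x^{\,\perp}$ of
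$$(P_xD_xR_1D_yP_y)(P_yD_yR_2D_xP_x).$$
Let $Z=\frac12NE^{-1/2}$. By step 1 and $N^T\mathbf 1=0$, the two factors, divided by $L$, converge to
$$\begin{pmatrix}0&Z\\-Z^T&I\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&Z\\-Z^T&-I\end{pmatrix}.$$
Their product is $-Y^2$, where
$$Y=\begin{pmatrix}0&Z\\Z^T&I\end{pmatrix}.$$
The reversed product, which governs $J_2$, is conjugate to $-Y^2$ by changing the signs of the last three coordinates.

We have $4Z^TZ=E+kk^T$ with $k=(1,\sqrt2,\sqrt3)$. Its eigenvalues $\sigma$ solve $\sum_{j=1}^3j/(\sigma-j)=1$, with one root in each of $(1,2)$, $(2,3)$ and $(3,9)$. The corresponding eigenvectors are $w_j=\sqrt j/(\sigma-j)$, and they satisfy $k\cdot w=1$. Hence neither $w$ nor
$$Zw=\tfrac12(w_1,\sqrt2\,w_2,\sqrt3\,w_3,-1)$$
has a zero entry.

Each $\sigma$ gives two eigenvectors $(Zw/\lambda,w)$ of $Y$, with eigenvalues $\lambda=(1\pm\sqrt{1+\sigma})/2$. These six eigenvalues are non-zero. Their absolute values are distinct because $\sqrt{10}-\sqrt2<2$.

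Thus the symmetric matrix $-Y^2$ has six simple negative eigenvalues, and the associated projections have strictly positive diagonals. Both properties persist under small real perturbations. For large $L$, the hypotheses of lemma B.1 therefore hold, with $\xi_h\eta_h>0$ for all $h$. Fix such an $L\ge2$.

**Step 3: the hexagon attracts under RD.** Let $q_j=x_jy_j$ for $j\le3$, and $q=q_1+q_2+q_3$. Let $m$ be the total probability that the two players give to strategies 4–7. Then $q+m$ vanishes exactly on $\mathcal H$.

On $\mathcal H$, mean payoffs are non-negative, while strategies 4–7 earn at most $-1$. Hence $\dot m\le-m/2$ near $\mathcal H$.

The two mean payoffs sum to $1-41q+O(m)$. The relative growth rate of $q_j$ is therefore
$$x_{j-1}+y_{j-1}-20(x_j+y_j)-1+41q+O(m)\le-40\sqrt{q_j}+C(q+m),$$
where we used $x_{j-1}+y_{j-1}-1\le q_{j-1}$. Near $\mathcal H$ it follows that
$$\frac d{dt}(q+m)\le-\frac{40}{\sqrt3}\,q^{3/2}+Cq(q+m)-\frac m2.$$
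For small $\varepsilon$, this is negative when $0<q+m\le\varepsilon$. Thus $K=\{q+m\le\varepsilon\}$ satisfies $\Phi_t(K)\subset\operatorname{int}K$ for $t>0$.

On an edge of $\mathcal H$, one player uses $e_j$ and the other uses $(1-s)e_{j+1}+se_{j-1}$. The latter gains $s$ by switching to $j+1$. The former gains $1-22s$ by switching to $j-1$. Hence $g\ge1/23$ on $\mathcal H$, and we may choose $\varepsilon$ so that $K\subset V:=\{g>1/25\}$.

**Step 4: improvement paths.** The unique best response to $j\le3$ is the next strategy in the three-cycle. So if either player uses one of strategies 1–3, at most one improvement leads to $\mathcal H$.

Suppose neither does, and one player uses $4+j$. If the opponent uses a different strategy, the opponent improves by switching to $j$. At $(4+j,4+j)$, player 2 improves by switching to $j$. Finally, at $(4,4)$ either player improves by switching to 5. Every pure profile therefore has an improvement path into $K$.

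**Step 5: conclusion.** All of these properties survive small changes to the payoffs. By upper hemicontinuity of the equilibrium correspondence, all equilibria of nearby games are close to the original one. They are therefore interior, and hence unique as in step 1. The spectral conditions, the inward direction of RD on $\{q+m=\varepsilon\}$, the inclusion $K\subset V$ and the improvements are all open conditions.

Parts 1 and 2 of theorem 3.3 now follow from propositions 3.1 and 3.2.

For part 3, take $\delta,\kappa$ from lemma A.2 with $\bar M=0$. Choose $n_0\ge1$ such that $\theta_n,M_n\le\delta$ for $n\ge n_0$ and $\sum_{n\ge n_0}e^{-\kappa/\theta_n}<1$. From step $n_0$ onwards, prescribe a fixed vertex of $\mathcal H$. The probability $s_n$ that a given player assigns to the other strategies then satisfies
$$s_{n+1}\le(1-\theta_nr_{\min})s_n+\theta_nM_n,$$
so $s_n\to0$. The state thus enters $K$ after finitely many prescribed steps, each of which has positive probability. By lemma A.2, it then remains in $V$ forever with positive probability. ∎

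### B.3 Rock-Paper-Scissors with a fine

**Step 1: property (A).** Against a strategy that omits $j$, strategy $j+2$ earns at least $1-\varphi$ more than $j+1$. By (Z) and the indifference equations, the unique equilibrium of (4.2) is
$$x=\tfrac13(1,1,1),\qquad y=\tfrac13\big(1,\,1-\tfrac\varphi3,\,1+\tfrac\varphi3\big).$$
Let $\{j,k\}=\{2,3\}$. Using $R_1e_j=Re_j$ and $R^2=\mathbf 1\mathbf 1^T-3I$, we find
$$G_xR_1(e_j-y)=\tfrac13Re_j,\qquad G_yR_2(Re_j)=-3y_j(e_j-y).$$
So $J_1$ and $J_2$ have the distinct negative eigenvalues $-y_2$ and $-y_3$.

For the eigenvalue $-y_j$, the vector $\eta$ is orthogonal to the other eigenvector. This gives:

- For $J_1$, $\xi=Re_j$ and $\eta$ is proportional to $e_k-\frac13\mathbf 1$. Here $\xi_j=0$, and each of the two vectors has opposite signs in positions $1$ and $k$.
- For $J_2$, $\xi=e_j-y$ and $\eta$ is proportional to $e_j-e_1$.

In each case the non-zero products $\xi_h\eta_h$ have a common sign, which is positive since $\langle\eta,\xi\rangle=1$. Lemma B.1 applies.

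**Step 2: a logarithmic limit.** Index the six probabilities by $n$ modulo 6. Let $z_n$ be the probability of strategy $n$ modulo 3, for player 1 if $n$ is odd and for player 2 if $n$ is even. Index $c$ in the same way. The payoffs are
$$f_n=z_{n-1}-z_{n+1}-\varphi_nz_{n+3},$$
where $\varphi_n=\varphi$ if $n\equiv1\pmod6$ and $\varphi_n=0$ otherwise.

Since $\dot z_n\ge-3z_n+Mc_n$, RMD maps $\mathcal D_M=\{z:z_n\ge Mc_n/4\text{ for all }n\}$ into its interior at positive times. Put $\Lambda=\log(1/M)$ and define the *lags* $\ell_n(t)=-\Lambda^{-1}\log z_n(\Lambda t)$. With $\bar f$ the mean payoff of the relevant player,
$$\dot\ell_n=-(f_n-\bar f)+M-Mc_n/z_n.\tag{B.2}$$
On $\mathcal D_M$ these derivatives are bounded by 7. Hence, as $M\to0$, every sequence of lag paths starting in $\mathcal D_M$ has a locally uniformly convergent subsequence. Call the limits *limit paths*. Their lags lie in $[0,1]$, and each player always has a zero lag.

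The last term of (B.2) is negative, and it tends to zero locally uniformly wherever the limiting lag is below 1. This gives two rules for limit paths.

- While one player has a unique zero lag, that player's strategy converges to the corresponding pure strategy. If two lags $\ell_m,\ell_{m'}$ of the opponent are below 1, then $\ell_m-\ell_{m'}$ has slope $f_{m'}-f_m$, evaluated against this pure strategy.
- While both players have unique zero lags, let $\lambda_m$ be the value of $f_m-\bar f$ at the corresponding pure profile. Then $\dot\ell_m\le-\lambda_m$ almost everywhere, with equality where $\ell_m<1$. Hence $\ell_m(t)=\min\{1,\ell_m(t_0)-\lambda_m(t-t_0)\}$.

Call an interval on which precisely $\ell_{n-1}$ and $\ell_n$ vanish *phase $n$*. Subject to the cap at 1, the slopes of $\ell_m$ in the four phases in which it is positive are:

| Phase | $m-4$ | $m-3$ | $m-2$ | $m-1$ |
|---|---|---|---|---|
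| Slope of $\ell_m$ | $2$ | $-(1-\varphi_m)$ | $1+\varphi_m$ | $-2$ |

Suppose phase $n$ ends with $\ell_{n+1}$ alone reaching zero. By the first rule, $\ell_{n+1}-\ell_{n-1}$ has slope $-2$ near that time. So phase $n+1$ begins immediately.

These rules admit a periodic orbit $\Gamma$ in which every phase lasts $1/2$. Through the four phases in the table, $\ell_m$ passes through the values
$$0\to1\to\tfrac{1+\varphi_m}2\to1\to0.$$
At every point of $\Gamma$, all lags outside some three consecutive indices are at least $1/2$.

**Step 3: $\Gamma$ attracts.** Consider a limit path starting within a small distance $\rho$ of $\Gamma$, in the maximum norm. The rules of step 2 determine it phase by phase through Lipschitz maps. Over any fixed number of phases it therefore follows the same order as $\Gamma$ and stays within $O(\rho)$ of it.

Number the phases consecutively, and write the length of a complete phase $n$ as $(1-d_n)/2$. We have $d_n\ge0$, because $\ell_{n+1}\le1$ at the start of that phase. Following $\ell_m$ from zero back to zero gives
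$$d_{m-1}=\Big[d_{m-4}-\tfrac{1-\varphi_m}2\,d_{m-3}+\tfrac{1+\varphi_m}2\,d_{m-2}-\varphi_m\Big]_+.$$
As long as the $d_n$ are small compared with $\varphi$, this becomes
$$d_n=\begin{cases}0,&n\equiv0\pmod 6,\\[2pt]\big[d_{n-3}-\tfrac12d_{n-2}+\tfrac12d_{n-1}\big]_+,&\text{otherwise.}\end{cases}$$

After a bounded number of initial phases, shift the indices by a multiple of six so that $d_0=0$. Put $u=d_{-1}$ and $v=d_1$. Successively,
$$d_2=u+\tfrac v2,\qquad\tfrac u2-\tfrac v4\le d_3\le\tfrac u2,\qquad d_4\le\tfrac{3v}4,$$
$$\tfrac v2+\tfrac{d_4}2\le d_5\le\tfrac{3u}4+v,\qquad d_6=0,\qquad d_7\le\Big[\tfrac{3d_4}4-\tfrac v4\Big]_+\le\tfrac{5v}{16}.$$
Therefore
$$d_5+3d_7\le\tfrac34(d_{-1}+3d_1).$$

For small $\rho$, induction shows that the phases continue in the same order and that $d_n\to0$ geometrically. The lags are Lipschitz functions of the last four phase lengths and of the time elapsed in the current phase. Hence there are $C,\gamma>0$ such that, for all sufficiently small $\rho$, every limit path starting within $\rho$ of $\Gamma$ satisfies
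$$\operatorname{dist}(\ell(t),\Gamma)\le C\rho e^{-\gamma t}.\tag{B.3}$$

**Step 4: conclusion.** Fix such a $\rho$ with $C\rho<1/8$, and fix $T$ with $Ce^{-\gamma T}<1/4$. Define
$$K=\{z\in\mathcal D_M:\operatorname{dist}(-\Lambda^{-1}\log z,\Gamma)\le\rho\}.$$
For small $M$ this compact set has non-empty interior. To obtain an interior point, take $\ell\in\Gamma$ and normalise the weights $M^{\ell_n}$ for each player.

For all sufficiently small $M$, every lag path starting from $K$ stays within $1/4$ of $\Gamma$ on $[0,T]$ and ends within $\rho/2$ of it. Otherwise a sequence of exceptions with $M\to0$ would produce a limit path violating (B.3). Thus
$$\Phi^M_{\Lambda T}(K)\subset\operatorname{int}K.$$
Moreover, at each time along these solutions, all probabilities outside some three consecutive indices are at most $M^{1/4}$. The solutions therefore stay within $O(M^{1/4})$ of $\mathcal H$.

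Consider the edge of $\mathcal H$ on which $z_n=1$, $z_{n+1}=s$ and $z_{n-1}=1-s$. One player gains $2-2s$ by switching to index $n+1$. The other gains at least $4s-2$ by switching to index $n+2$. Hence $g\ge2/3$ on $\mathcal H$.

For small $M$, solutions starting in $K$ thus have $g>1/2$ on $[0,\Lambda T]$, and by iteration at all later times. This proves part 1 of theorem 3.4. Part 2 follows from lemma A.2 with $\bar M=M$ and $V=\{g>1/2\}$, after halving its constant $\kappa$. ∎
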